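# Local polynomial estimation of the intensity of a doubly stochastic Poisson process on the whole range of the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly stochastic Poisson process with intensity $nq(X_t)$ is observed on $[0,T]$ together with its covariate $X$. Deschatre proved an oracle inequality for local polynomial estimators of $q$, on the event that the local time of $X$ is bounded below on the estimation interval. We prove an oracle inequality that needs no such bound. On Deschatre's event it has leading constant exactly one and a smaller remainder. For an Itô semimartingale it applies to the whole random range of the path, where the local time vanishes at both ends. There the stochastic remainder at bandwidth $h$ has order $\log n\log\log n/(nh)$, and no estimator can improve this order. On the whole range our estimator attains the minimax squared risk $n^{-2\beta/(2\beta+1)}$ over Hölder classes, adaptively and with no logarithmic loss. The best constant bandwidth does not.

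## 1. Introduction

### 1.1. Motivation

Doubly stochastic Poisson processes describe events whose frequency is driven by an observed covariate. In the application of Deschatre [9], the events are spikes of electricity prices and the covariate is the temperature. Spikes are most frequent at the lowest temperatures, which are also among the least observed. Estimation deteriorates there: in the simulations of [9], the ratio of the risk to the oracle risk grows from about 2 to almost 5 as the interval is widened. It is therefore natural to ask what can be guaranteed on the whole set of observed values.

For Poisson intensities, cross-validation is studied in [4] and model selection in [18]. Covariates are treated in [6], and recently in [22] under Hellinger loss. The procedure of [9] adapts the comparison to overfitting of [15], which is related to the method of Goldenshluger and Lepski [12]. In Gaussian regression, Bellec [2] aggregates linear estimators with leading constant one, and [3] improves the remainder for ordered smoothers. In these two papers the loss is measured at the design points, so poorly observed regions carry little weight. Regression with a vanishing design density is studied pointwise in [11], and in $L_2$ for zeros of a prescribed order in [1]. The zeros of a local time are less regular, and their fluctuations change the answer.

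### 1.2. Objectives and results

Let $\hat q_h$ be the local polynomial estimator on an interval $I$ with bandwidth $h\in\mathcal H$. Let $q_h$ be its mean given $X$, and let $l$ be the occupation density of $X$. The results of [9] are conditional on the event
$$D(I,\nu)=\Big\{\inf_I l\ge \nu T/|I|\Big\}.$$
With the best tuning, the bandwidth $\hat h$ of [9, Proposition 6] satisfies
$$\begin{aligned}\mathbb E(\|\hat q_{\hat h}-q\|_I^2\mid D(I,\nu))\le{}&\Big(1+O\big(\tfrac1{\log n}\big)\Big)\min_{h\in\mathcal H}\mathbb E(\|\hat q_h-q\|_I^2\mid D(I,\nu))\\&+O(\log n)\,\mathbb E(\|q_{h_{\min}}-q\|_I^2\mid D(I,\nu))+O\Big(\frac{\log^6(n\vee|\mathcal H|)}{\nu^2n}\Big).\end{aligned}\tag{1}$$
If $X$ is a nondegenerate Itô semimartingale and $I$ is its range, then $D(I,\nu)$ has probability zero for every $\nu>0$.

Our main result, Proposition 5, is an oracle inequality for a new estimator $\tilde q$ built from the same $\hat q_h$. It requires only that $l>0$ almost everywhere on $I$. On $D(I,\nu)$ it gives (1) with leading constant one, without the bias term, and with $\log^2$ in place of $\log^6$.

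On the whole range of a semimartingale it gives, for almost every path,
$$\mathbb E_X\|\tilde q-q\|_I^2\le\mathbb E_X\|\hat q_h-q\|_I^2+C\|b_r\|_{E_r}^2+O\Big(\frac{\log n\,\log\log n}{nr}\Big)\tag{2}$$
for all $h\ge n^{-1/2}$ and $r\ge n^{-1/2}\log^2n$ in the grid; see Proposition 6. Here $\mathbb E_X$ is the expectation given $X$, and $b_r$ is the largest bias at bandwidths up to $r$. The set $E_r$ consists of two end intervals of length $O(r\log^4n)$.

Proposition 7 shows that the order of the last term in (2) is optimal. It also shows that the conditional form of (1) fails on the whole range, for every estimator and every leading constant. The iterated logarithm comes from exceptional scales at which the path passes quickly near its maximum. We do not know whether the term $\|b_r\|^2_{E_r}$ can be removed.

Finally, Proposition 8 extends the adaptive minimax result [9, Proposition 7] to the whole range. It also shows that the best constant bandwidth loses a power of $\log n$ there.

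Section 2 describes the model, and Section 3 contains the procedure and the results. The oracle inequality is proved in Section 4 and the remaining statements in Section 5.

## 2. Statistical setting

Let $(X_t)_{0\le t\le T}$ be a continuous process. Given $X$, let $N$ be a Poisson process with intensity $nq(X_t)$, where $n\ge16$ and $q\ge0$ is a bounded Borel function. Both processes are observed. We write $\mathbb P_X$ and $\mathbb E_X$ for probability and expectation given $X$.

The compact interval $I$ may depend on $X$. For $G\subset I$, the norm and scalar product of $L_2(G,dx)$ are denoted by $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$.

**Assumption 1.** There is a Borel function $l$, positive almost everywhere on $I$, such that $\int_0^Tf(X_t)\,dt=\int_{\mathbb R}f(x)l(x)\,dx$ for all Borel $f\ge0$.

Let $\eta$ be the point process of the values in $I$ taken by $X$ at the jumps of $N$. Given $X$, it is a Poisson process with mean measure $\Lambda(dy)=nq(y)l(y)\,dy$. We put $M=\eta-\Lambda$.

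The main inequality assumes nothing more about $X$. For its applications we use Assumption 1(i) of [9].

**Assumption 2.** $X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s$, where $W$ is a Brownian motion, $\mu$ and $\sigma$ are adapted and càdlàg, $\sigma\ge\underline\sigma>0$, and
$$\mathbb E\Big(\int_0^T|\mu_s|\,ds+\sup_{t\le T}\Big|\int_0^t\sigma_s\,dW_s\Big|\Big)<\infty.$$

In this case $l$ exists, is continuous on $\mathbb R$, and satisfies $\mathbb E\|l\|_\infty<\infty$ [9, Proposition 1].

Let $d(x)$ be the distance from $x$ to the endpoints of $I$, and let $\phi(y)=1+\log_+(|I|/y)$. The letters $c,C$ denote positive constants that depend only on the degree $m$ and the kernel $K$ introduced below. The constants $c_X,C_X$ may also depend on the path.

**Proposition 1.** *Under Assumption 2, let $I=X([0,T])$. Almost surely:*

*(i) $c_X\,d(x)/\phi(d(x))^2\le l(x)\le C_X\,d(x)\,\phi(d(x))$ in the interior of $I$;*

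*(ii) $\int_{\{s\le d\le t\}}dx/l(x)\le C_X\big(\log(t/s)+\log(e\phi(s))\big)$ for $0<s\le t$;*

*(iii) $\int_I\big(\int_{x-h}^{x+h}l\big)^{-1}dx\ge c_X\,\phi(h)/h$ for $h>0$;*

*(iv) for all large $n$ there is an interval $F_n\subset I$, of length $s_n\in[n^{-1/3},n^{-1/4}]$, on which*
$$c_X\frac{s_n}{\log\log n}\le l\le C_X\frac{s_n}{\log\log n}.$$

In particular, Assumption 1 holds on the whole range.

## 3. Local polynomial estimation

**Assumption 3.** The kernel $K$ is bounded and vanishes outside $[-1,1]$. Moreover $K\ge K_{\min}\mathbf 1_{[-\Delta,\Delta]}$ for some $K_{\min},\Delta>0$.

This is the assumption of [9], and it is in force from now on. As in [9], all bandwidths lie in $(0,2|I|/(3\Delta)]$. Fix an integer $m\ge0$ and put $K_h=h^{-1}K(\cdot/h)$ and $U(z)=(1,z,\dots,z^m/m!)^{\mathsf T}$. For $x,y\in I$ let
$$B(x,h)=\int_I(UU^{\mathsf T})\Big(\frac{y-x}h\Big)K_h(y-x)\,l(y)\,dy,\qquad w(x,h,z)=U(0)^{\mathsf T}B(x,h)^{-1}U(z),$$
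$$k_h(x,y)=\frac1n\,w\Big(x,h,\frac{y-x}h\Big)K_h(y-x).$$
The estimator of [9] and its conditional mean are
$$\hat q_h(x)=\int k_h(x,y)\,\eta(dy),\qquad q_h(x)=\int k_h(x,y)\,\Lambda(dy).$$
By the definition of $B$, we have $q_h=q$ whenever $q$ is a polynomial of degree at most $m$.

Let $\lambda_h(x)$ be the smallest eigenvalue of $B(x,h)$, and define the observable quantities
$$v_h(x)=\frac1{nh\lambda_h(x)},\qquad\kappa_h(x)=n\int_I|k_h(x,y)|\,l(y)\,dy\ \ge1.$$

**Proposition 2.** *(i) Under Assumption 1, each $k_h$ is bounded and $\lambda_h\ge c\inf_Il$. Moreover,*
$$|k_h(x,y)|\le\frac{CK_h(y-x)}{n\lambda_h(x)},\qquad n\int_Ik_h(x,y)^2l(y)\,dy\le Cv_h(x),\tag{3}$$
*and for every Borel function $f$,*
$$\Big(n\int_I|k_h(x,y)f(y)|\,l(y)\,dy\Big)^2\le\frac1{\lambda_h(x)}\int_IK_h(y-x)f(y)^2l(y)\,dy.\tag{4}$$

*(ii) Under Assumption 2, let $I=X([0,T])$. Almost surely, with $z=d(x)\vee h$ and for all $t\ge h$,*
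$$\lambda_h(x)\ge\frac{c_Xz}{\phi(z)^2},\qquad\kappa_h(x)^2\le C_X\phi(z)^3,\tag{5}$$
$$\int_{\{d\le t\}}v_h\le\frac{C_X}{nh}\big(\log(t/h)+\log(e\phi(h))\big),\tag{6}$$
$$c_X\big(\inf_Iq\big)\frac{\phi(h)}{nh}\le\mathbb E_X\|\hat q_h-q_h\|_I^2\le C_X\big(\sup_Iq\big)\frac{\phi(h)}{nh}.\tag{7}$$

### 3.1. Method for bandwidth selection and aggregation

Fix a finite set $\mathcal H$ of bandwidths, a confidence parameter $u\ge1$, and a number $Q\ge1\vee\sup_Iq$. Remark 1 treats the case where no such bound is known. Let $C_0$ be a sufficiently large constant depending only on $m$ and $K$.

We first divide $I$ according to how well it is observed. Put
$$l_*(x)=\min_{h\in\mathcal H}\min\Big\{\lambda_h(x),\frac{l(x)}{\kappa_h(x)}\Big\},\qquad J=\big\lfloor\tfrac12\log_2n\big\rfloor,$$
and define the layers
$$G_0=\{l_*\ge1\},\qquad G_j=\{2^{-j}\le l_*<2^{1-j}\}\quad(0<j<J),\qquad G_J=\{l_*<2^{1-J}\}.$$
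Each layer is treated separately, in two steps.

**The anchor.** Let $\mathcal H_j=\{h\in\mathcal H:h\ge u2^j/n\}$. For $h\in\mathcal H_j$ put
$$t_j(h)=\Big(C_0\int_{G_j}(Quv_h+u^2v_h^2)\Big)^{1/2},\qquad A_j(h)=\max_{h'\in\mathcal H_j,\,h'\le h}\big(\|\hat q_h-\hat q_{h'}\|_{G_j}-t_j(h')\big)_+.$$
The anchor $\hat h_j$ is a minimizer of $A_j+t_j$ over $\mathcal H_j$. This is a rule of Goldenshluger–Lepski type [12, 16]. It loses a constant factor, but it works even when the layer contains no data.

**The correction.** For $j<J$ and $h\in\mathcal H$ let
$$S_j(h)=\sum_{y\ne z}\frac{\mathbf 1_{G_j}(y)\,k_h(y,z)}{n\,l(y)},\qquad\operatorname{pen}_j(h)=C_0\Big(\frac{Qu2^j}n+\frac{u^24^j}{n^2h}\Big).$$
The sum runs over ordered pairs of distinct points of $\eta$. It is the usual cross-validation estimate of $\langle\hat q_h,q\rangle_{G_j}$. We reverse the sign of the penalty at the anchor:
$$\pi_j(h)=\operatorname{pen}_j(h)\quad(h\ne\hat h_j),\qquad\pi_j(\hat h_j)=-\operatorname{pen}_j(\hat h_j).$$
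Let $\hat\theta$ minimize, over probability vectors on $\mathcal H$, the convex criterion
$$\frac12\Big\|\sum_h\theta_h\hat q_h\Big\|_{G_j}^2+\sum_h\theta_h\Big(\frac12\|\hat q_h\|_{G_j}^2-2S_j(h)+\pi_j(h)\Big),\tag{8}$$
and put $f_j=\sum_h\hat\theta_h\hat q_h$. On the last layer put $f_J=\hat q_{\hat h_J}$. If $\mathcal H_j$ is empty there is no anchor; we then take $\pi_j=\operatorname{pen}_j$ if $j<J$, and $f_J=0$ if $j=J$. The final estimator is
$$\tilde q=\sum_{j=0}^J\mathbf 1_{G_j}\,\big((f_j\vee0)\wedge Q\big).$$

Criterion (8) is a form of the aggregation criterion of [7], used without sample splitting as in [2]. The reversed sign ensures that, with high probability, the correction is at least as good as the anchor, however noisy $S_j$ is. A similar idea of protecting one benchmark appears in online learning [19].

### 3.2. Concentration inequalities

We use two known inequalities, conditionally on $X$. In both, $u\ge1$ and $C$ is universal.

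**Proposition 3** ([18, Corollary 2]). *Let $f$ be a bounded measurable function from $I$ to a separable Hilbert space. With probability at least $1-e^{-u}$,*
$$\Big\|\int f\,dM\Big\|\le C\Big(u\int\|f\|^2d\Lambda\Big)^{1/2}+Cu\sup_I\|f\|.$$

This is the cited inequality for suprema, applied to a countable dense subset of the unit ball. The squared mean of the supremum and the weak variance are both at most $\int\|f\|^2d\Lambda$.

For a bounded Borel function $\Phi$ on $I^2$, define the off-diagonal integral
$$\mathcal U(\Phi)=\int_I\int_{\{z<y\}}\big(\Phi(y,z)+\Phi(z,y)\big)M(dz)M(dy).$$

**Proposition 4** ([13, Theorem 4.2]). *With probability at least $1-Ce^{-u}$,*
$$\mathcal U(\Phi)\le C\big(a_1u^{1/2}+a_2u+a_3u^{3/2}+a_4u^2\big).$$
*Here $a_2$ is the norm on $L_2(\Lambda)$ of the integral operator with kernel $|\Phi|$, and*
$$a_1^2=\iint\Phi^2\,d\Lambda\,d\Lambda,\qquad a_3^2=\sup_y\int\big(\Phi(y,z)^2+\Phi(z,y)^2\big)\Lambda(dz),\qquad a_4=\sup|\Phi|.$$

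The statement in [13] uses the operator norm of the triangular kernel, which is at most $2a_2$.

### 3.3. Oracle inequality

For $r\in\mathcal H$ put
$$b_r(x)=\max_{h\in\mathcal H,\,h\le r}|q_h(x)-q(x)|,\qquad\rho_r=b_r^2+Quv_r+u^2v_r^2.$$

**Proposition 5.** *Under Assumption 1, there is an event $\mathcal E$ with $\mathbb P_X(\mathcal E)\ge1-C|\mathcal H|^2e^{-u}\log n$ on which*
$$\|\tilde q-q\|_{G_j}^2\le\min_{h\in\mathcal H}\big\{\|\hat q_h-q\|_{G_j}^2+6\operatorname{pen}_j(h)\big\}\qquad(0\le j<J),\tag{9}$$
$$\|\tilde q-q\|_{G_j}^2\le C\min_{r\in\mathcal H_j}\int_{G_j}\rho_r\qquad(0\le j\le J).\tag{10}$$
*In particular, on $\mathcal E$, for all $\lambda\in[4/\sqrt n,1]$, all $h\in\mathcal H$ and all $r\in\mathcal H$ with $r\ge u/\sqrt n$,*
$$\|\tilde q-q\|_I^2\le\|\hat q_h-q\|_I^2+C\Big(\frac{Qu}{n\lambda}+\frac{u^2}{n^2\lambda^2h}\Big)+C\int_{\{l_*<\lambda\}}\rho_r.\tag{11}$$
*If $\{l_*<\lambda\}$ is empty, the last term is absent and no $r$ is needed.*

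The level $\lambda$ plays the role of $\nu$ in (1), but it is neither a hypothesis nor an input of the procedure. It can be optimized in the bound. Inequalities (9) and (10) also allow a different bandwidth on each layer.

**Proposition 6.** *(i) Let Assumption 2 hold, or let $X_t=t$. Let $I$ be deterministic with $\mathbb P(D(I,\nu))>0$, and take $u=2\log(n|\mathcal H|)$. Then*
$$\mathbb E(\|\tilde q-q\|_I^2\mid D(I,\nu))\le\min_{h\in\mathcal H}\Big\{\mathbb E(\|\hat q_h-q\|_I^2\mid D(I,\nu))+C'\Big(\frac{Q(Q+u)}n+\frac{u^2}{n^2h}\Big)\Big\},$$
*where $C'$ depends only on $m,K,|I|,T,\nu$ and $\mathbb E(\|l\|_\infty\mid D(I,\nu))$.*

*(ii) Under Assumption 2, let $I=X([0,T])$ and $u\le\log^2n$. For almost every path, on $\mathcal E$, for all $h,r\in\mathcal H$ with $r\ge n^{-1/2}\log^2n$ and $nrh\ge u$,*
$$\|\tilde q-q\|_I^2\le\|\hat q_h-q\|_I^2+C\|b_r\|_{E_r}^2+C_XQ\,\frac{u\log\log n}{nr},\tag{12}$$
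*where $E_r=\{x\in I:d(x)\le C_Xr\log^4n\}$.*

For a dyadic grid in $[|I|/n,|I|/2]$ we may take $u=4\log\log n$. Then (12) holds with probability tending to one. Suppose that $\inf_Iq>0$ and $r=h\le n^{-\epsilon}$ for a fixed $\epsilon>0$. By (7), the last term of (12) is then negligible compared with the variance of $\hat q_h$.

For results in expectation we take
$$\mathcal H=\{|I|/i:2\le i\le n\},\qquad u=4\log n.\tag{13}$$
Up to constants in its endpoints, this is the grid of [9]. Now $\mathbb P_X(\mathcal E^c)\le C/n$, and the loss is always at most $Q^2|I|$. Hence (12) gives (2) for $n\ge55$.

To state the lower bound, we collect the other terms of (1) and (2) in
$$\mathcal R_n(q,h)=\mathbb E_X\|\hat q_h-q\|_I^2+\|b_h\|_I^2+\log n\,\|q_{h_{\min}}-q\|_I^2+\frac{\log^6n}n,$$
where $h_{\min}=\min\mathcal H$.

**Proposition 7.** *Under Assumption 2, let $I=X([0,T])$ and let $\mathcal H$ be as in (13). For almost every path and every $A\ge1$ there is $c_*>0$ such that the following holds for all large $n$. For every estimator $\check q$ there are a smooth function $q:I\to[1,2]$ and a bandwidth $h\in\mathcal H$ with $h\ge n^{-2/5}$ such that*
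$$\mathbb E_X\|\check q-q\|_I^2>A\,\mathcal R_n(q,h)+c_*\frac{\log n\,\log\log n}{nh}.$$

Like (2), this statement is conditional on the path, and the unfavourable $q$ may depend on the path.

### 3.4. Adaptive minimax estimation

Let $0<\beta\le m+1$ and $L>0$, and put $p=\lceil\beta\rceil-1$ and $\gamma=2\beta/(2\beta+1)$. Let $\Sigma$ be the class of functions $q:I\to[0,Q]$ such that $|q^{(p)}(x)-q^{(p)}(y)|\le L|x-y|^{\beta-p}$ on $I$.

**Proposition 8.** *Under Assumption 2, let $I=X([0,T])$ and define $\tilde q$ with (13). Almost surely:*

*(i) the estimator $\tilde q$, which uses neither $\beta$ nor $L$, is rate optimal:*
$$\limsup_nn^\gamma\sup_{q\in\Sigma}\mathbb E_X\|\tilde q-q\|_I^2<\infty,\qquad\liminf_nn^\gamma\inf_{\check q}\sup_{q\in\Sigma}\mathbb E_X\|\check q-q\|_I^2>0;$$

*(ii) the best constant bandwidth, chosen with knowledge of $q$ and $X$, is not:*
$$\liminf_n\Big(\frac n{\log n}\Big)^\gamma\sup_{q\in\Sigma}\inf_h\mathbb E_X\|\hat q_h-q\|_I^2>0.$$

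**Remark 1.** If no bound on $q$ is known, run the procedure with $\log n$ in place of $Q$. This is valid as soon as $\log n\ge\sup_Iq$. When $h_{\min}\gtrsim1/n$, as in [9], the remainder in Proposition 6(i) is still $O(\log^2(n|\mathcal H|)/n)$. Proposition 8 is unchanged, as noted in its proof.

## 4. Proof of Proposition 5

We work conditionally on $X$. We fix a layer $G=G_j$ and drop the indices $j$ and $G$ where no confusion can arise.

### 4.1. Control of the anchor

By (3),
$$\int\|k_h(\cdot,y)\|^2\Lambda(dy)\le CQ\int_Gv_h,\qquad\sup_y\|k_h(\cdot,y)\|^2\le C\int_Gv_h^2.$$
If $C_0$ is large enough, Proposition 3 gives $\|\hat q_h-q_h\|\le t(h)$ for all $h\in\mathcal H_j$, with probability at least $1-|\mathcal H|e^{-u}$. On this event $A(r)\le2\|b_r\|+t(r)$ for all $r\in\mathcal H_j$.

The definition of $\hat h$ gives
$$\|\hat q_{\hat h}-\hat q_r\|\le\begin{cases}A(r)+t(\hat h)\le2A(r)+t(r)&\text{if }\hat h\le r,\\A(\hat h)+t(r)\le A(r)+2t(r)&\text{if }\hat h>r.\end{cases}$$
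Since $\|\hat q_r-q\|\le\|b_r\|+t(r)$, we obtain
$$\|\hat q_{\hat h}-q\|^2\le\big(5\|b_r\|+4t(r)\big)^2\le C\int_G\rho_r\qquad(r\in\mathcal H_j).\tag{14}$$

### 4.2. Control of the criterion

Let $j<J$. For $h,h'\in\mathcal H$ define
$$\Gamma(h',h)=2\big(S(h')-S(h)-\langle\hat q_{h'}-\hat q_h,q\rangle\big)-\tfrac12\|\hat q_{h'}-\hat q_h\|^2.$$
We show that, with probability at least $1-Ce^{-u}$,
$$\Gamma(h',h)\le\operatorname{pen}(h)+\operatorname{pen}(h').\tag{15}$$

Put $\alpha=2^j/n$ and
$$a(x)=\frac{\mathbf 1_G(x)}{nl(x)},\qquad k(x,y)=\mathbf 1_G(x)(k_{h'}-k_h)(x,y),\qquad g=\int k(\cdot,y)\,\Lambda(dy).$$
On $G$ we have $a\,d\Lambda=q\,dx$. By the definition of $l_*$, we also have $1/(n\lambda_r)\le\alpha$ and $a\le a\kappa_r\le\alpha$ on $G$, for every $r\in\mathcal H$.

Let $\tau=CQ\alpha$ and $\varepsilon=C\alpha^2/(h\wedge h')$, with $C$ large enough. Apply (4) to $fq$ and integrate over $x\in G$. This gives
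$$\int_G\Big(\int|k(x,y)f(y)|\,\Lambda(dy)\Big)^2dx\le\tau\int f^2d\Lambda.\tag{16}$$
From $|q_r|\le Q\kappa_r$ and (3) we get, for all $x$ and $y$,
$$aq\le\tau,\quad|ag|\le\tau,\quad\alpha|k|\le\varepsilon,\quad\|k(\cdot,y)\|^2\le\varepsilon,\quad\alpha^2\!\int k(x,z)^2\Lambda(dz)\le\tau\varepsilon.\tag{17}$$

**Decomposition.** Define
$$\Phi_1(y,z)=a(y)k(y,z),\qquad\Phi_2(y,z)=\langle k(\cdot,y),k(\cdot,z)\rangle,$$
$$g^*(y)=\langle k(\cdot,y),g\rangle,\qquad\delta(y)=\Phi_2(y,y),\qquad V=\int\delta\,d\Lambda.$$
Expanding $\eta=\Lambda+M$ gives
$$S(h')-S(h)-\langle\hat q_{h'}-\hat q_h,q\rangle=\int ag\,dM+\mathcal U(\Phi_1),$$
$$\|\hat q_{h'}-\hat q_h\|^2=\|g\|^2+V+\int(2g^*+\delta)\,dM+\mathcal U(\Phi_2).$$
Therefore
$$\Gamma(h',h)=-\tfrac12(\|g\|^2+V)+\int\big(2ag-g^*-\tfrac12\delta\big)dM+\mathcal U\big(2\Phi_1-\tfrac12\Phi_2\big).\tag{18}$$

**The linear term.** By (17) and the dual form of (16),
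$$\int(ag)^2d\Lambda\le\tau\|g\|^2,\qquad\int(g^*)^2d\Lambda\le\tau\|g\|^2,\qquad\int\delta^2d\Lambda\le\varepsilon V.$$
The three functions $ag$, $g^*$ and $\delta$ are bounded by $\tau$, $\sqrt\varepsilon\,\|g\|$ and $\varepsilon$ respectively. By Proposition 3, with probability at least $1-e^{-u}$, the linear term in (18) is at most
$$C\sqrt{u(\tau\|g\|^2+\varepsilon V)}+Cu\big(\tau+\sqrt\varepsilon\,\|g\|+\varepsilon\big)\le\tfrac14(\|g\|^2+V)+C(\tau u+\varepsilon u^2).$$

**The quadratic term.** We claim that for both $\Phi_1$ and $\Phi_2$ the quantities of Proposition 4 satisfy
$$a_1^2\le\tau V,\qquad a_2\le\tau,\qquad a_3^2\le2\tau\varepsilon,\qquad a_4\le\varepsilon.$$
For $\Phi_1$ this follows from $a^2d\Lambda\le\tau\,dx$, together with (16) and (17).

For $\Phi_2$, the dual form of (16) gives $\int\Phi_2(y,z)^2\Lambda(dz)\le\tau\delta(y)$, which bounds $a_1$ and $a_3$. The kernel $|\Phi_2|$ is dominated by that of $R^*R$, where $R:L_2(\Lambda)\to L_2(G)$ has kernel $|k|$. So $a_2\le\tau$ by (16). Finally $a_4\le\sup\delta\le\varepsilon$.

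Hence, with probability at least $1-Ce^{-u}$, the last term in (18) is at most
$$C\big(\sqrt{\tau Vu}+\tau u+\sqrt{\tau\varepsilon}\,u^{3/2}+\varepsilon u^2\big)\le\tfrac14V+C(\tau u+\varepsilon u^2).$$
Inserting both bounds in (18) gives $\Gamma(h',h)\le C(\tau u+\varepsilon u^2)$. This is (15) for $C_0$ large enough.

### 4.3. Conclusion

Let $\mathcal E$ be the event on which (14) and (15) hold for all the layers and bandwidths concerned. A union bound gives the stated probability.

Let $j<J$ and $h\in\mathcal H$. We follow the deterministic argument of [2, Proposition 3.2]. The derivative of (8) at $\hat\theta$ in the direction of the vertex $h$ is nonnegative. We combine this with the identity
$$\tfrac12\sum_{h'}\hat\theta_{h'}\|\hat q_{h'}-\hat q_h\|^2=\tfrac12\sum_{h'}\hat\theta_{h'}\|\hat q_{h'}\|^2-\langle f_j,\hat q_h\rangle+\tfrac12\|\hat q_h\|^2$$
and obtain
$$\|f_j-q\|^2\le\|\hat q_h-q\|^2+\sum_{h'\ne h}\hat\theta_{h'}\big(\Gamma(h',h)+\pi(h)-\pi(h')\big).\tag{19}$$

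Take first $h=\hat h$. By (15) and the reversed sign, every term of the sum is nonpositive. Thus $\|f_j-q\|\le\|\hat q_{\hat h}-q\|$. This also holds for $j=J$, by definition. So (14) gives (10) for $f_j$.

For any other $h$, each bracket in (19) is at most $2\operatorname{pen}(h)+2\operatorname{pen}(\hat h)$, the second term being absent if there is no anchor. Since $\hat h\ge u\alpha$ and $Q\ge1$,
$$\operatorname{pen}(\hat h)\le C_0(Q+1)u\alpha\le2\operatorname{pen}(h).$$
This gives (9) for $f_j$. Truncation to $[0,Q]$ does not increase the loss, so (9) and (10) hold for $\tilde q$.

To prove (11), note that a layer which meets $\{l_*\ge\lambda\}$ has $2^j<2/\lambda\le\sqrt n/2<2^J$. Apply (9) to these layers and sum the geometric series. Every other layer is contained in $\{l_*<\lambda\}$, and (10) applies to it because $r\ge u/\sqrt n\ge u2^J/n$. ∎

## 5. Other proofs

### 5.1. Proof of Proposition 1

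**Reduction to Brownian motion.** Switch off the drift when $\int_0^t(\mu_s/\sigma_s)^2ds$ reaches an integer $i$. By Girsanov's theorem the modified process has no drift under an equivalent measure. Almost surely it coincides with $X$ for large $i$. Since the claims are almost sure, we may assume that $\mu=0$.

Then $X_t=X_0+\mathsf B_{\langle X\rangle_t}$ for a Brownian motion $\mathsf B$, whose local time we denote by $\mathsf L$. With $\zeta=\langle X\rangle_T$, the occupation formula gives
$$\frac{\mathsf L_\zeta^{x-X_0}}{\sup_t\sigma_t^2}\le l(x)\le\frac{\mathsf L_\zeta^{x-X_0}}{\underline\sigma^2}.\tag{20}$$
By the first Ray–Knight theorem [17, Chapter XI], at the hitting time of $b>0$ the local time at level $b-y$, for $0\le y\le b$, is the squared norm of a planar Brownian motion at time $y$. It is therefore positive for $y>0$. Using rational $b$ of both signs, we see that $l$ is positive in the interior of $I$.

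Next we show that $X_T$ is almost surely interior to $I$. On $[T-\epsilon,T]$ write
$$X_t-X_{T-\epsilon}=\sigma_{T-\epsilon}(W_t-W_{T-\epsilon})+R_t.$$
Since $\sigma$ has a left limit at $T$, we have $\langle R\rangle_T=o(\epsilon)$. Hence $\sup|R|/\sqrt\epsilon\to0$ in probability. If $X_T=\max X$, then
$$\underline\sigma\max_{T-\epsilon\le t\le T}(W_t-W_T)\le2\sup|R|.$$
After division by $\sqrt\epsilon$, the left side has a fixed law with no atom at zero. So $X_T=\max X$ has probability zero, and the same holds for the minimum. Consequently there is a rational $t<\zeta$ such that $\mathsf B$ has the same range at times $t$ and $\zeta$, and the same local time near both ends.

Fix $t$. Given the time of the maximum of $\mathsf B$ on $[0,t]$, the two parts of the path seen from the maximum are independent Brownian meanders [8]. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process started at zero [14]. This Bessel process is transient and does not return to zero. So near zero, its occupation density at any positive time agrees with its total occupation density, which is a squared Bessel process of dimension two [21].

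Adding the two parts, we conclude that the local time at distance $y$ from either end has every almost sure property, as $y\downarrow0$, of
$$Z_y=|\mathbf W_y|^2,\qquad\mathbf W\text{ a Brownian motion in }\mathbb R^4.$$
By (20) and the positivity of $l$ inside $I$, it remains to study $Z$ near zero.

**Proof of (i).** The law of the iterated logarithm gives $Z_y\le y\log(1/y)$ for small $y$. In dimension four, the Dvoretzky–Erdős test [10] gives $|\mathbf W_t|\ge\sqrt t/\log t$ for large $t$, because $\int^\infty dt/(t\log^2t)<\infty$. By time inversion, $Z_y\ge y/\log^2(1/y)$ for small $y$.

**Proof of (ii).** Let $H=\int_s^tdy/Z_y$. Itô's formula gives $\log(Z_t/Z_s)=2H+2Y$, where $Y$ is the increment of a continuous local martingale and has quadratic variation $H$. Thus
$$\mathbb E\big[(Z_s/Z_t)^{1/2}e^{H/2}\big]=\mathbb E\,e^{-Y-H/2}\le1.$$
Two applications of the Cauchy–Schwarz inequality give
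$$\mathbb E\,e^{H/4}\le\big(\mathbb EZ_t\;\mathbb EZ_s^{-1}\big)^{1/4}=(2t/s)^{1/4}.$$
For $s=2^{-j}$ and $t=2^{-i}$ with $0\le i<j$, the event $H>\log(2t/s)+12\log j$ therefore has probability at most $j^{-3}$. The Borel–Cantelli lemma and the monotonicity of $H$ in $s$ and $t$ give (ii).

**Proof of (iii).** The sequence $\xi_j=2^j\sup_{y\le2^{1-j}}Z_y$ is stationary and ergodic, by Brownian scaling. Hence $\liminf_kk^{-1}\sum_{j\le k}\xi_j^{-1}>0$.

Let $j$ be large and $h\le2^{-j}$. For $x$ at a distance in $[2^{-j-1},2^{-j}]$ from the maximum, we have $\int_{x-h}^{x+h}l\le C_Xh2^{-j}\xi_j$. These points contribute at least $c_X/(h\xi_j)$ to the integral in (iii). Summing over $j$ proves the claim for small $h$. For the other values of $h$, the integral is at least $|I|/T$.

**Proof of (iv).** Put $y_i=4^{-i}$, and call $i$ *ready* if $|\mathbf W_{y_i/2}|^2\le y_i$. By the ergodic theorem, almost surely, at least $ck$ indices in $[k,5k/4]$ are ready for all large $k$.

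Fix a unit vector $e$ and a constant $A\ge1$. For $i\in[k,5k/4]$ let $\epsilon_i^2=Ay_i/\log k$. Call $i$ *successful* if
$$|\mathbf W_{y_i}-2\epsilon_ie|\le\epsilon_i/2\qquad\text{and}\qquad\sup_{y_i\le y\le2y_i}|\mathbf W_y-\mathbf W_{y_i}|\le\epsilon_i/2.$$
In that case $\epsilon_i^2\le Z\le9\epsilon_i^2$ on $[y_i,2y_i]$.

Condition on the path up to time $y_i/2$, and suppose that $i$ is ready. For large $k$, the Gaussian density shows that the first requirement has probability at least $c/\log^2k$. The second is independent of the first. By the Brownian small ball estimate, its probability is at least $c\exp(-Cy_i/\epsilon_i^2)=ck^{-C/A}$. For $A$ large enough, the conditional probability of success is therefore at least $k^{-1/2}$ for large $k$.

The intervals $[y_i/2,2y_i]$ do not overlap. By the Markov property, the probability that at least $ck$ indices are ready and none is successful is at most $(1-k^{-1/2})^{ck}$. This is summable in $k$, so a successful index exists for all large $k$. Taking $k=\lceil\frac14\log_4n\rceil$ proves (iv). ∎

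### 5.2. Proof of Proposition 2

**Proof of (i).** The matrix $B(x,h)$ dominates the one built with the kernel $K_{\min}\mathbf 1_{[-\Delta,\Delta]}$. The latter is positive definite and continuous in $x$. So $k_h$ is bounded.

The first bound in (3) holds because $|U(z)|\le C$ on $[-1,1]$. We also have
$$\int_Iw\Big(x,h,\frac{y-x}h\Big)^2K_h(y-x)\,l(y)\,dy=U(0)^{\mathsf T}B(x,h)^{-1}U(0)\le\frac1{\lambda_h(x)}.$$
This gives the second bound in (3) and, by the Cauchy–Schwarz inequality, (4).

Let $F(x,h)$ be the interval of points at a distance between $\Delta h/8$ and $\Delta h/4$ from $x$, on the side of the midpoint of $I$. Since $\Delta h/4\le|I|/6$, it is contained in $I$, and
$$c\,(d(x)\vee h)\le d(y)\le d(x)+h\qquad(y\in F(x,h)).\tag{21}$$
For a unit vector $e$ put $P(y)=e^{\mathsf T}U((y-x)/h)$. By the equivalence of norms on polynomials of degree at most $m$, and the Cauchy–Schwarz inequality,
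$$c\le\Big(\frac1h\int_{F(x,h)}|P|\Big)^2\le\frac{e^{\mathsf T}B(x,h)e}{K_{\min}}\cdot\frac1h\int_{F(x,h)}\frac{dy}{l(y)}.$$
Hence
$$\frac1{\lambda_h(x)}\le\frac Ch\int_{F(x,h)}\frac{dy}{l(y)}.\tag{22}$$
In particular $\lambda_h\ge c\inf_Il$.

**Proof of (ii).** The first bound in (5) follows from (21), (22) and Proposition 1(i). On $[x-h,x+h]$ we have $l\le C_Xz\phi(z)$, so (4) with $f=1$ gives the second.

By (21), (22) and Fubini's theorem,
$$\int_{\{d\le t\}}\frac{dx}{\lambda_h(x)}\le C\int_{\{ch\le d\le2t\}}\frac{dy}{l(y)}.$$
So (6) follows from Proposition 1(ii). The upper bound in (7) follows from (3) and from (6) with $t=|I|\vee h$.

Finally, $n\int_Ik_h(x,y)l(y)\,dy=1$. By the Cauchy–Schwarz inequality,
$$\int k_h(x,y)^2\Lambda(dy)\ge\frac{\inf_Iq}{n\int_{x-h}^{x+h}l}.$$
Proposition 1(iii) now gives the lower bound in (7). ∎

### 5.3. Proof of Proposition 6

**Proof of (i).** By (4) with $f=1$, we have $\kappa_h^2\le C\|l\|_\infty/\inf_Il$. So on $D(I,\nu)$,
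$$l_*\ge\lambda:=\min\big\{1,\;c\,(\nu T/|I|)^{3/2}\|l\|_\infty^{-1/2}\big\},$$
and $\mathbb E(\lambda^{-2}\mid D(I,\nu))<\infty$.

If $\lambda\ge4/\sqrt n$, apply (11) without its last term. Otherwise the loss is at most $Q^2|I|\le16Q^2|I|/(n\lambda^2)$. The event $\mathcal E^c$ contributes at most $CQ^2|I|/n$. Taking expectations proves (i).

**Proof of (ii).** Proposition 1(i) and (5) give $l_*\ge c_Xd/\phi(d)^4$. Since $\phi$ is nonincreasing,
$$\{l_*<\lambda\}\subset\{d\le C_X\lambda\phi(\lambda)^4\}\qquad(\lambda>0).\tag{23}$$

Apply (11) with $\lambda=r\wedge1$. By (23), $\{l_*<\lambda\}\subset E_r$. Since $nrh\ge u$, the middle term of (11) is at most $C_XQu/(nr)$. By (5),
$$uv_r\le\frac{C_Xu\log^2n}{nr^2}\le C_X,$$
so $\rho_r\le b_r^2+C_XQuv_r$. Finally (6) gives $\int_{E_r}v_r\le C_X\log\log n/(nr)$. ∎

### 5.4. Proof of Proposition 7

We use the two-point argument of Lepski [16] and Brown and Low [5] on the interval $F_n=[x_n,x_n+s]$ of Proposition 1(iv), where $s=s_n$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $[1/4,3/4]$. Let
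$$q^{[0]}=1,\qquad q^{[1]}(x)=1+\epsilon_n\varphi\Big(\frac{x-x_n}s\Big),\qquad\epsilon_n^2=c_1\frac{\log n\,\log\log n}{ns^2}.$$
Since $s\ge n^{-1/3}$, we have $\epsilon_n\to0$. Write $\mathbb P_0,\mathbb P_1$ for the two conditional laws. For $c_1$ small enough, depending on the path,
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\exp\Big(n\int_I(q^{[1]}-1)^2l\Big)\le n^{1/10}.\tag{24}$$
Since $s\le n^{-1/4}$, for large $n$ we have
$$D_n:=\|q^{[1]}-q^{[0]}\|_I^2=c_1\|\varphi\|_2^2\,\frac{\log n\,\log\log n}{ns}\ge n^{-3/4}.$$

Suppose first that $\mathbb E_0\|\check q-1\|_I^2>n^{-9/10}$. Take $q=q^{[0]}$ and $h=|I|/2$. All the biases vanish, so by (7) the right side of the claimed inequality is $O(\log^6n/n)$. The claim follows in this case.

Otherwise let $\mathcal A=\{\|\check q-1\|_I^2\ge D_n/4\}$. Markov's inequality gives $\mathbb P_0(\mathcal A)\le4n^{-3/20}$. By (24) and the Cauchy–Schwarz inequality, $\mathbb P_1(\mathcal A)\le2n^{-1/40}$. Hence, for large $n$,
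$$\mathbb E_1\|\check q-q^{[1]}\|_I^2\ge D_n/8.\tag{25}$$

Take $q=q^{[1]}$, fix $\delta\in(0,1/8]$, and choose $h\in\mathcal H\cap[\delta s/2,\delta s]$. For large $n$ such an $h$ exists and exceeds $n^{-2/5}$.

Let $h'\le h$. The bias $q_{h'}(x)-q(x)$ vanishes unless $[x-h',x+h']$ meets the support of $q-1$. In that case this window lies in $F_n$, where the ratio of any two values of $l$ is at most $C_X$. Then (22) and (4) give $\kappa_{h'}(x)\le C_X$. Therefore
$$|q_{h'}-q|\le C_X\,\epsilon_n\frac{h'}s\,\mathbf 1_{F_n}.$$
It follows that $\|b_h\|_I^2\le C_X\delta^2D_n$ and $\log n\,\|q_{h_{\min}}-q\|_I^2=o(D_n)$. By (7), the integrated variance of $\hat q_h$ is at most $C_X\log n/(n\delta s)=o(D_n)$. Altogether,
$$A\,\mathcal R_n(q,h)+c_*\frac{\log n\,\log\log n}{nh}\le\Big(C_XA\delta^2+\frac{C_Xc_*}\delta+o(1)\Big)D_n.$$
Choose $\delta$, and then $c_*$, so that the bracket is smaller than $1/8$ for large $n$. Comparison with (25) ends the proof. ∎

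### 5.5. Proof of Proposition 8

In this proof the constants may also depend on $\beta$, $L$ and $Q$.

**Upper bound.** Polynomial reproduction, Taylor's formula and (5) give
$$b_r(x)^2\le C_Xr^{2\beta}\phi(d(x))^3\qquad(q\in\Sigma).$$
By (23),
$$|G_j|\le\int_{G_j}\phi(d)^3\le C_X(j+1)^72^{-j}\qquad(0\le j\le J).$$

For $j<J$ choose $h_j\in\mathcal H$ within a factor two of $(2^j/n)^{1/(2\beta+1)}$. Since $2^j/n\le n^{-1/2}$, for large $n$ this is possible and $h_j\in\mathcal H_j$. On $G_j$ we have $v_{h_j}\le2^j/(nh_j)\le1/u$. Consequently
$$\int_{G_j}(b_{h_j}^2+v_{h_j})\le C_X\,\omega_j\,n^{-\gamma},\qquad\omega_j=(j+1)^72^{-j(1-\gamma)}.\tag{26}$$
We split the layers into three groups.

- For $j\le\sqrt{\log n}$, use (9) with $h=h_j$ and take expectations. By (3) and (26), the oracle terms sum to at most $C_Xn^{-\gamma}\sum_j\omega_j\le C_Xn^{-\gamma}$. The penalties sum to at most $n^{-1+o(1)}$.
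- For $\sqrt{\log n}<j<J$, use (10) with $r=h_j$. By (26), the total is at most $C_Xun^{-\gamma}\sum_{j>\sqrt{\log n}}\omega_j=o(n^{-\gamma})$.
- For $j=J$, use (10) with $r$ of order $n^{-1/(2\beta+2)}$, which lies in $\mathcal H_J$ for large $n$. By (5), $v_r\le C_X\log^2n/(nr^2)$. The contribution is at most $n^{-1/2-\beta/(\beta+1)+o(1)}=o(n^{-\gamma})$.

The event $\mathcal E^c$ contributes $O(1/n)$. This proves the upper bound.

Except for the oracle terms of the first group, every contribution remains $o(n^{-\gamma})$ after multiplication by any power of $\log n$. Those oracle terms do not involve the value of $Q$ used by the procedure. This justifies Remark 1.

**Lower bound.** Divide $I$ into $k=\lceil n^{1/(2\beta+1)}\rceil$ equal cells. On each cell, either add or do not add to the constant $1/2$ a smooth bump of height $c_1k^{-\beta}$. For $c_1$ small, all these functions lie in $\Sigma$.

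Since $l$ is bounded, two hypotheses that differ on one cell have $\chi^2$ divergence at most $\exp(C_Xnk^{-2\beta-1})\le C_X$. Their squared distance has order $k^{-2\beta-1}$. Assouad's lemma [20, Theorem 2.12] gives a minimax risk of at least $c_Xk^{-2\beta}$, which completes (i).

**Constant bandwidths.** Let
$$s=\Big(\frac{\log n}n\Big)^{1/(2\beta+1)},\qquad q(x)=\frac12+\frac L2s^\beta\sin(x/s).$$
For large $n$ we have $q\in\Sigma$ and $q\ge1/4$. Since $l$ vanishes outside $I$,
$$q_h(x)-\frac12=\frac L2s^\beta\int_{-1}^1K(z)\,w(x,h,z)\,l(x+hz)\sin\Big(\frac{x+hz}s\Big)dz.$$

Let $x$ range over the middle third $I'$ of $I$. There $\lambda_h(x)\ge c_X$ for all $h$, by (5). So the functions $z\mapsto w(x,h,z)\,l(x+hz)$ form a bounded equicontinuous family, and their products with $K$ form a relatively compact subset of $L_1[-1,1]$. The Riemann–Lebesgue lemma holds uniformly on such a set. Hence there is $A$, depending on the path, such that the integral has modulus at most $1/4$ whenever $h\ge As$.

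For $h\ge As$ and large $n$, it follows that
$$\|q_h-q\|_{I'}\ge\frac L2s^\beta\Big(\|\sin(\cdot/s)\|_{I'}-\frac14|I'|^{1/2}\Big)\ge c_Xs^\beta.$$
For $h<As$, (7) shows that the integrated variance is at least $c_X\log n/(ns)=c_Xs^{2\beta}$. In both cases the risk is at least $c_X(\log n/n)^\gamma$, which proves (ii). ∎
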